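\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ev}{\mathcal E}
\newcommand{\PT}{\mathcal P}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
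\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Gumbel Law for Tangent Vector Field Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Jiang and Hu (2026) showed that the largest studentized error of a
kernel estimator of a tangent vector field on a closed Riemannian manifold is
asymptotically Gumbel. We give a simpler, self-contained proof. A union bound
shows that all high peaks of the standardized noise have the same shape. The
volume of an excursion set in the unit tangent bundle is then an explicit
function of the peak heights. Its mean depends only on one-dimensional tails,
and an Abel inversion recovers the expected number of peaks, including the
constant. The argument applies to the regression noise itself, conditionally
on the design. It uses no Gaussian approximation of the process, no Pickands
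double sum and no Kac--Rice formula. It also weakens the bandwidth condition
$(\log n)^5/(nh^d)\to0$ to $(\log n)^3/(nh^d)\to0$.
\end{abstract}

\section{Introduction}\label{SEC:Intro}

A wind measurement is a vector tangent to the sphere, and the velocity of a
rotating body is a vector tangent to $SO(3)$. In both cases the space that
contains the response changes with the point of observation. Such data can be
modelled as independent copies of a pair $(X,Y)$ with
\begin{equation}\label{EQ:Model}
 X_i\in\M,\qquad Y_i=V(X_i)+\eta_i\in T_{X_i}\M,\qquad \E(\eta_i\mid X_i)=0,
\end{equation}
where $\M$ is a Riemannian manifold and $V$ is an unknown vector field.
\citet{CJH} estimate $V$ by averaging parallel transports of nearby responses.
Their main result, Theorem~4.2, is a Gumbel limit for the largest studentized
error, and it yields a confidence tube that covers $V$ at all points at once.
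Our objective is to prove that theorem by elementary means.

Limit laws of this kind go back to \citet{BR} for densities and
\citet{Johnston} for regression. The customary proof replaces the estimation
error by a Gaussian field and treats that field by the double-sum method of
\citet{Pickands}; see \citet{DHR} for a recent account, and \citet{QP} and
\citet{Qiao} for fields on manifolds. \citet{CJH} follow this plan. They
compare the two maxima through the high-dimensional central limit theorem of
\citet{CCKK} and Gaussian anti-concentration. They then expand the covariance
in specially adjusted bundle charts, prove a Pickands formula uniformly over
the cells of a triangulation, and apply Poisson approximation after removing
collars around the cells.

A second line of work studies the size and shape of excursions.
\citet{Berman} and \citet{Albin} derive extremes of stationary processes from
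sojourn times. The clumping heuristic of \citet{Aldous} equates mean excursion
volume with the number of clumps times their mean size, a relation that
\citet{Friston} use in brain imaging. High Gaussian peaks are nearly
paraboloids \citep{KS,Nosko}, as one sees by regressing the field on its value
at a point; \citet{Cao} and \citet{Cheng} treat $\chi^2$ fields. \citet{BH}
prove Poisson limits for the high maxima of stationary Gaussian fields, with
the intensity supplied by the Kac--Rice formula. For fields that are only
approximately Gaussian, \citet{CL} and \citet{NSY} obtain tails of the maximum
directly from moderate deviations and changes of measure. Our proof borrows
its outlook from these works but uses none of their theorems.

Two things are needed to turn the clumping heuristic into a proof. The first
is the shape of the high peaks of a non-Gaussian section. We add to the field
a small multiple of its regression residual. This barely changes the variance,
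so a crude union bound controls the sum almost as well as it controls the
field. Wherever the field is high, little room is left for the residual. The
second is the law of the peak heights, which the heuristic takes as an input.
We avoid it by using all levels at once: the mean excursion volume is a
fractional integral of the mean number of peaks, and that integral can be
inverted. These two steps, and their use in place of both the Gaussian
comparison and the double sum, are the contribution of this paper. The only
sharp tail estimate they require is Cram\'er's, for a single real sum.

The estimator, its studentization and the limiting constants are those of
\citet{CJH}. Our reduction of the statistic to its noise term follows their
reasoning and is proved here in full. Section~\ref{SEC:Setup} recalls the
setting, Section~\ref{SEC:Estimation} collects the estimation bounds, and
Section~\ref{SEC:Inference} derives the limit law. The appended supplementary
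material contains all proofs, in the order of the statements.

\section{Methodology}\label{SEC:Setup}

Throughout, $\M$ is a smooth, compact, connected Riemannian manifold without
boundary, of dimension $d\ge2$. Its distance is $\rho$, its open balls are
$B(x,\cdot)$, and $|\cdot|$ denotes vector and operator norms. For nearby
points, $\PT_{q\to x}$ is parallel transport along the minimizing geodesic,
and $\Theta_x(q)$ is the density of $\Vol$ in normal coordinates at $x$. Both
are smooth in $(x,q)$, and $\Theta_x(x)=1$.

Given a kernel $K$, write $K^\star(u)=K(|u|)$ for $u\in\R^d$ and
\[
 R(K)=\int (K^\star)^2,\qquad
 c_K=\frac1{2R(K)}\int(\partial_1K^\star)^2 .
\]
The volume-corrected weight \citep{Pelletier} is
$W_h(x,q)=\Theta_x(q)^{-1}K\{\rho(x,q)/h\}$. Any expression containing it is
read as zero when $\rho(x,q)\ge h$. With a deterministic floor
$0<\underline p_n\downarrow0$, the estimator is
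\begin{equation}\label{EQ:Estimator}
\begin{gathered}
 \wh V_h(x)=\frac1{nh^d\,\wh p_h^\dagger(x)}
    \sum_{i=1}^nW_h(x,X_i)\PT_{X_i\to x}Y_i,\\
 \wh p_h(x)=\frac1{nh^d}\sum_{i=1}^nW_h(x,X_i),\qquad
 \wh p_h^\dagger=\wh p_h\vee\underline p_n .
\end{gathered}
\end{equation}

\begin{assumption}\label{ASS:Kernel}
$K^\star$ is a $C^4$ probability density on $\R^d$ that vanishes outside the
unit ball.
\end{assumption}

\begin{assumption}\label{ASS:Regularity}
$X$ has a strictly positive $C^3$ density $p$ with respect to $\Vol$, and $V$
is $C^3$.
\end{assumption}

\begin{assumption}\label{ASS:Errors}
Given $X=x$, the error is centered, and its covariance $\Sigma(x)$ is positive
definite and $C^3$ in $x$. For some $C_\eta$ and all $x\in\M$ and $v\in T_x\M$,
we have $\E(e^{\inner v\eta}\mid X=x)\le e^{C_\eta^2|v|^2/2}$.
\end{assumption}

\begin{assumption}\label{ASS:Bandwidth}
$h=h_n\downarrow0$ is nonrandom, $(\log n)^3/(nh^d)\to0$ and
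$nh^{d+4}\log(1/h)\to0$.
\end{assumption}

The first three assumptions are those of \citet{CJH}; their uniform bounds on
$p$ and $\Sigma$ follow from compactness. The fourth is weaker than theirs,
which has $(\log n)^5$. Put
\[
 a=a_h=\sqrt{2d\log(1/h)},\qquad
 \eps_\varrho=\sqrt{\frac{\log n}{n\varrho^d}}\quad(\varrho>0),
\]
so that $e^{-a^2/2}=h^d$. Assumption~\ref{ASS:Bandwidth} gives
$n^{-1/d}\le h\le n^{-1/(d+4)}$ for large $n$, and hence
\begin{equation}\label{EQ:Rates}
 a^2\asymp\log n,\qquad a^2(h+\eps_h)\to0,\qquad a^2nh^{d+4}\to0 .
\end{equation}
The positive constants $c,C,C'$ may change between occurrences and do not
depend on $n$ or the bandwidths. All assertions are for large $n$ and small
bandwidths, and order symbols applied to fields are uniform over $\M$.

\section{Estimation theory}\label{SEC:Estimation}

The estimation error consists of a noise term and a signal term,
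\begin{align*}
 U_{n,h}(x)&=\frac1{\sqrt{nh^d}}\sum_{i=1}^nW_h(x,X_i)\PT_{X_i\to x}\eta_i,\\
 D_{n,h}(x)&=\frac1{nh^d}\sum_{i=1}^nW_h(x,X_i)\{\PT_{X_i\to x}V(X_i)-V(x)\}.
\end{align*}
Indeed, wherever $\wh p_h\ge\underline p_n$,
\begin{equation}\label{EQ:Decomposition}
 \sqrt{nh^d}\,\wh p_h(\wh V_h-V)=U_{n,h}+\sqrt{nh^d}\,D_{n,h}.
\end{equation}
The covariance of $U_{n,h}(x)$ given the design, and its mean, are
\[
 \wh C_h(x)=\frac1{nh^d}\sum_{i=1}^nW_h(x,X_i)^2
   \PT_{X_i\to x}\Sigma(X_i)\PT_{x\to X_i},\qquad C_h(x)=\E\wh C_h(x).
\]
One standard consequence of Bernstein's inequality controls every kernel
average that we meet.

\begin{lemma}\label{LEM:Bernstein}
Let Assumptions~\ref{ASS:Regularity}--\ref{ASS:Errors} hold, let
$\eps_\varrho\le1$, and put $Z=1+|\eta|^2$. Let $\theta$ range over a disjoint
union of at most $n^C$ subsets of $[-C,C]^k$. Suppose that the real functions
$f_\theta(X,\eta)$ satisfy
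\[
 |f_\theta|\le CZ\,\1\{X\in B(x_\theta,C\varrho)\},\qquad
 |f_\theta-f_{\theta'}|\le n^CZ\,|\theta-\theta'|,
\]
for some points $x_\theta$ and all $\theta,\theta'$ in the same subset. Then,
for each $n'\le n$, with probability at least $1-C'/n$,
\[
 \sup_\theta\biggl|\frac1{n\varrho^d}\sum_{i=1}^{n'}
 \{f_\theta(X_i,\eta_i)-\E f_\theta\}\biggr|\le C'\eps_\varrho .
\]
The constant $C'$ depends only on $C$, $k$ and the model.
\end{lemma}

The next lemma is stated for a general bandwidth $\varrho$, because three
different bandwidths occur in Section~\ref{SEC:Covariance}.

\begin{lemma}\label{LEM:Rates}
Let Assumptions~\ref{ASS:Kernel}--\ref{ASS:Errors} hold and $\varrho\to0$.
Then $C_\varrho=R(K)p\Sigma+O(\varrho^2)$, and $C_\varrho^{-1/2}$ is bounded
in $C^3$. If also $\eps_\varrho\to0$, then
\begin{gather*}
 \wh p_\varrho-p=O_\Pp(\varrho^2+\eps_\varrho),\qquad
 \wh C_\varrho-C_\varrho=O_\Pp(\eps_\varrho),\qquad
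 U_{n,\varrho}=O_\Pp(\sqrt{\log n}),\\
 D_{n,\varrho}=O_\Pp(\varrho^2+\varrho\eps_\varrho),\qquad
 \wh V_\varrho-V=O_\Pp(\varrho^2+\eps_\varrho).
\end{gather*}
\end{lemma}

By \eqref{EQ:Rates}, the last term of \eqref{EQ:Decomposition} is therefore
\begin{equation}\label{EQ:Signal}
 \sqrt{nh^d}\,D_{n,h}=O_\Pp\bigl(\sqrt{nh^{d+4}}+h\sqrt{\log n}\bigr)
 =o_\Pp(a^{-1}),
\end{equation}
which is below the scale $a^{-1}$ on which the maximum fluctuates.

\section{Simultaneous inference}\label{SEC:Inference}

We first record four properties of the standardized noise
$G_{n,h}=C_h^{-1/2}U_{n,h}$. We then show that any random section with these
properties obeys the Gumbel law, and finally pass to the studentized statistic.

\subsection{Local structure of the standardized noise}\label{SEC:Local}

Choose a maximal set $x_1,\dots,x_m\in\M$ with mutual distances at least $h$.
The balls $B_j=B(x_j,h)$ cover $\M$, so the \emph{cells}
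$J_j=B_j\setminus\bigcup_{k<j}B_k$ partition it. Call $j$ and $k$
\emph{neighbors}, written $j\sim k$, if $\rho(x_j,x_k)<4h$; this includes
$k=j$. Since the balls $B(x_j,h/2)$ are disjoint, $m\le Ch^{-d}$ and each $j$
has at most $C$ neighbors.

Identify $T_{x_j}\M$ isometrically with $\R^d$ and set
$\varphi_j(t)=\exp_{x_j}(ht)$. A section $G$ of $T\M$ is represented near $x_j$
by
\[
 G_j(t)=\PT_{\varphi_j(t)\to x_j}G\{\varphi_j(t)\}\in\R^d,\qquad
 t\in\B=\{t\in\R^d:|t|\le5\}.
\]
The set $\varphi_j(\B)$ contains every cell $J_k$ with $k\sim j$. On this scale
the limiting correlation of the noise is
\[
 r(t)=\frac1{R(K)}\int K^\star(t+u)K^\star(u)\dd u .
\]

Write $\overline\Phi$ for the standard normal tail,
$\|\xi\|_{\psi_2}=\inf\{c>0:\E e^{|\xi|^2/c^2}\le2\}$ for the sub-Gaussian
norm, and $\nu$ for a multi-index. A sequence of centered random $C^3$ sections
$G$, with $h\to0$, is called \emph{admissible} if the following hold uniformly
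in $j$ and $s,t\in\B$.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item\label{G:Indep} The restrictions of $G$ to $B_j$ and to
 $\bigcup_{k\not\sim j}B_k$ are independent.
\item\label{G:Cov} $\Cov\{\partial^\nu G_j(t),G_j(s)\}
 =\partial^\nu r(t-s)I_d+o(a^{-2})$ for $|\nu|\le2$.
\item\label{G:Sub} $\|\partial^\nu G_j(t)\|_{\psi_2}\le C$ for $|\nu|\le3$.
\item\label{G:Tail} If $\Lambda=\inner v{G_j(s)}+\inner w{\partial^\nu G_j(t)}$
 has variance $\sigma^2\ge1/2$, where $|v|,|w|,|\nu|\le2$, then
 $\Pp(\Lambda>\sigma y)=\{1+o(1)\}\overline\Phi(y)$, uniformly in $v$, $w$ and
 $1\le y\le2a$.
\end{enumerate}

No joint distribution has to be approximated. Given the design, each $\Lambda$
built from $G_{n,h}$ is a sum of independent real variables, so \ref{G:Tail}
comes from the following form of the theorem of \citet{Cramer}.

\begin{lemma}\label{LEM:Cramer}
Let $\xi_i$ be finitely many independent centered vectors in $\R^d$ with
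identity covariance and $\|\xi_i\|_{\psi_2}\le C$. Let
$\Lambda=\sum_i\inner{v_i}{\xi_i}$, where $\sum_i|v_i|^2=1$ and
$\max_i|v_i|\le\delta$. If $y\ge1$ and $\delta y^3$ is small enough, then
$\Pp(\Lambda>y)=\{1+O(\delta y^3)\}\overline\Phi(y)$.
\end{lemma}

The same four properties hold for the Gaussian reference section
$\mathcal Z_h$ of \citet{CJH}. It is defined by
$\inner v{\mathcal Z_h(x)}=\mathbb W(F_{h,x}v)$, where $\mathbb W$ is an
isonormal process on the tangent fields in $L^2(p\dd\Vol)$ and
\[
 (F_{h,x}v)(q)=h^{-d/2}W_h(x,q)\Sigma(q)^{1/2}\PT_{x\to q}C_h(x)^{-1/2}v .
\]
We do not need $\mathcal Z_h$ for inference, and include it only to recover
their Gaussian theorem as well.

\begin{proposition}\label{PROP:Admissible}
Under Assumptions~\ref{ASS:Kernel}--\ref{ASS:Bandwidth}, there are sets
$\mathcal X_n\subset\M^n$ with $\Pp\{(X_1,\dots,X_n)\in\mathcal X_n\}\to1$ such
that $G_{n,h}$ is admissible conditionally on any sequence of designs taken
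from these sets. Under Assumptions~\ref{ASS:Kernel}--\ref{ASS:Errors},
$\mathcal Z_h$ is admissible as $h\to0$.
\end{proposition}

\subsection{Peak shape and Gumbel calibration}\label{SEC:Peaks}

Let $G$ be admissible. By \ref{G:Cov}, the residual $G_j(t)-r(t-s)G_j(s)$ and
its first two derivatives are almost uncorrelated with $G_j(s)$. Adding
$a^{-1}$ times one of them to $G_j(s)$ changes variances by $O(a^{-2})$, and so
changes tails near the level $a$ by a bounded factor only. This suggests
considering the event $\Ev$ that
\begin{equation}\label{EQ:Key}
 |G_j(s)|+a^{-1}\bigl|\partial^\nu G_j(t)-\partial^\nu r(t-s)G_j(s)\bigr|
 \le a+a^{-1/2}
\end{equation}
for all $j$, all $s,t\in\B$ and all $|\nu|\le2$.

\begin{lemma}\label{LEM:Union}
If $G$ is admissible, then
\[
 \Pp(\Ev^c)\le Ca^{8d}e^{-\sqrt a},\qquad
 \max_j\Pp\Bigl(\sup_\B|G_j|>a\Bigr)\le Ca^{8d}h^d .
\]
\end{lemma}

Wherever $|G_j(s)|>a$, inequality \eqref{EQ:Key} bounds the residual by
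$\sqrt a$ in $C^2$, so $G_j$ has the shape of $r(\cdot-s)G_j(s)$. The next
lemma draws two deterministic consequences. A \emph{peak} is a critical point
$x$ of $|G|^2$ whose \emph{height} $H=|G(x)|$ exceeds $a$. The volume of the
excursion set in the unit tangent bundle is
\[
 S(u)=\int_\M\operatorname{Area}\{v\in T_x\M:|v|=1,\ \inner v{G(x)}>u\}
 \dd\Vol(x),
\]
and its natural unit is $\kappa=(2\pi)^{d-1/2}(2c_K)^{-d/2}a^{1-2d}h^d$.

\begin{lemma}\label{LEM:Shape}
On $\Ev$, no two peaks lie in the same cell or in neighboring cells, and for
all $u\ge a$,
\begin{equation}\label{EQ:Volume}
 \frac{S(u)}\kappa=\frac{1+o(1)}{\Gamma(d+1/2)}
 \sum_{\mathrm{peaks}}\Bigl(\frac{H^2-u^2}2\Bigr)_+^{d-1/2}.
\end{equation}
The $o(1)$ is uniform over $\Ev$ and in $u$.
\end{lemma}

The mean of $S(u)$ is an integral of one-dimensional tails. The centering is
the level at which this mean is asymptotic to $\kappa$. To write it down, put
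\begin{gather*}
 C_{\mathrm{vec}}=\frac{2^{d/2}d^{d-1}}{\pi^{d/2}\Gamma(d/2)}
   c_K^{d/2}\Vol(\M),\\
 A=\frac{C_{\mathrm{vec}}}{(2d)^{d-1}}
  =(2\pi)^{-d}(2c_K)^{d/2}\Vol(\M)\Vol(S^{d-1}),
\end{gather*}
and let $\beta=\widetilde\beta_h^{\mathrm{vec}}$ be the root larger than
$\sqrt{2d-2}$ of
\begin{equation}\label{EQ:Centering}
 A\beta^{2d-2}e^{-\beta^2/2}=h^d .
\end{equation}
Taking logarithms gives $\beta^2-a^2=(4d-4)\log\beta+2\log A$. Hence
$\beta\sim a$ and
\begin{equation}\label{EQ:Expanded}
 \beta=a+\frac{(d-1)\log\log(1/h)+\log C_{\mathrm{vec}}+o(1)}a .
\end{equation}
For fixed $z\in\R$, the level $u_z=(\beta^2+2z)^{1/2}=\beta+\{z+o(1)\}/a$
therefore lies in $(a,a+1)$. The mean number of peaks above it, on $\Ev$, is
\[
 \mu_h(z)=\E\bigl[\1_\Ev\,\#\{\text{peaks with }(H^2-\beta^2)/2>z\}\bigr].
\]
Taking expectations in \eqref{EQ:Volume} gives an asymptotic Abel equation for
$\mu_h$, which has the following solution.

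\begin{proposition}\label{PROP:Mean}
If $G$ is admissible, then $\mu_h(z)\to e^{-z}$ for every $z\in\R$.
\end{proposition}

Peaks in neighboring cells exclude each other on $\Ev$, and peaks in other
cells are independent. Their number is thus asymptotically Poisson, and the
maximum is at most $u_z$ exactly when that number is zero.

\begin{theorem}[Gumbel law for admissible sections]\label{THM:Admissible}
If $G$ is admissible, then for every $z\in\R$,
\[
 \Pp\Bigl\{a\Bigl(\sup_\M|G|-\beta\Bigr)\le z\Bigr\}
 \longrightarrow\exp(-e^{-z}).
\]
\end{theorem}

By Proposition~\ref{PROP:Admissible}, this limit holds for $G_{n,h}$
conditionally on every sequence of designs in $\mathcal X_n$. It therefore
holds uniformly over $\mathcal X_n$, and hence unconditionally. For
$G=\mathcal Z_h$, it is Theorem~4.1 of \citet{CJH}, in view of
\eqref{EQ:Expanded}. Since the two limits agree and are continuous, the
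Kolmogorov distance between the empirical and Gaussian maxima tends to zero.
The Gaussian comparison is thus a corollary of the limit law.

\subsection{Covariance estimation}\label{SEC:Covariance}

We now recall the studentization of \citet{CJH}. The sample is divided into a
fixed number $K_0\ge2$ of nonrandom folds, each of size $n_k\ge cn$. Let
$\wh V_b^{(-k)}$ be the estimator \eqref{EQ:Estimator} with bandwidth $b$,
computed without fold $k$. For $i$ in fold $k$, put
$\wh\eta_i=Y_i-\wh V_b^{(-k)}(X_i)$. With a further bandwidth $g$, define
\[
 \wh\Sigma(x)=\frac1{ng^d\,\wh p_g^\dagger(x)}\sum_{i=1}^nW_g(x,X_i)
 (\PT_{X_i\to x}\wh\eta_i)^{\otimes2},\qquad
 \wh s=\Bigl(\frac1{dn}\sum_{i=1}^n|\wh\eta_i|^2\Bigr)\vee\frac1n .
\]
Obtain $\wh\Sigma^{\mathrm{fl}}(x)$ from $\wh\Sigma(x)$ by replacing each
eigenvalue with its maximum with
$\{d^{-1}\operatorname{tr}\wh\Sigma(x)+\wh s\}/\log^2(en)$, and set
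\[
 \wh\Omega(x)=\frac1{nh^d\,\wh p_h^\dagger(x)^2}\sum_{i=1}^nW_h(x,X_i)^2
 \PT_{X_i\to x}\wh\Sigma^{\mathrm{fl}}(X_i)\PT_{x\to X_i}.
\]
Of their conditions on the nonrandom bandwidths $b$ and $g$, we use only the
consequence
\begin{equation}\label{EQ:Pilot}
 b,g\downarrow0,\qquad
 a^2\biggl\{g^2+\sqrt{\frac{\log(1/g)}{ng^d}}+(b^2+\eps_b)^2\biggr\}\to0 .
\end{equation}

\begin{proposition}\label{PROP:Covariance}
Under Assumptions~\ref{ASS:Kernel}--\ref{ASS:Bandwidth} and \eqref{EQ:Pilot},
$(\wh p_h^\dagger)^2\,\wh\Omega=C_h+o_\Pp(a^{-2})$.
\end{proposition}

Finally, for a deterministic sequence $0<\underline\omega_n\downarrow0$, let
$[\wh\Omega]$ be $\wh\Omega$ with its eigenvalues floored at
$\underline\omega_n$. The studentized maximum is
\[
 \wh T_n=\sup_{x\in\M}\sqrt{nh^d}\,
 \bigl|[\wh\Omega(x)]^{-1/2}\{\wh V_h(x)-V(x)\}\bigr| .
\]
The following is Theorem~4.2 of \citet{CJH}, under the weaker bandwidth
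condition.

\begin{theorem}[Gumbel law for the studentized maximum]\label{THM:Main}
Under Assumptions~\ref{ASS:Kernel}--\ref{ASS:Bandwidth} and \eqref{EQ:Pilot},
\[
 \sup_{z\in\R}\Bigl|\Pp\bigl\{a_h(\wh T_n-\widetilde\beta_h^{\mathrm{vec}})
 \le z\bigr\}-\exp(-e^{-z})\Bigr|\longrightarrow0 .
\]
\end{theorem}

In particular, for $0<\alpha<1$, the ellipsoids
\[
 \Bigl\{v\in T_x\M:\sqrt{nh^d}\,\bigl|[\wh\Omega(x)]^{-1/2}\{v-\wh V_h(x)\}\bigr|
 \le\beta-a^{-1}\log\{-\log(1-\alpha)\}\Bigr\}
\]
contain $V(x)$ for all $x\in\M$ with probability tending to $1-\alpha$.

\section*{Concluding remarks}

The Gumbel constant comes from the volume of an ellipsoid in $\R^{2d-1}$.
Curvature, the design density and the error covariance affect the rescaled
kernel only by $O(h)$. The cells need no regular shape, because a peak is a
point and belongs to exactly one of them. The exponent $3$ in
Assumption~\ref{ASS:Bandwidth} matches the range of Cram\'er's theorem.

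The argument relies on a smooth kernel with compact support. Rough kernels
produce peaks of random shape, which the double-sum method can handle and this
method cannot. We have not treated the Euclidean or target-local variants
discussed by \citet{CJH}, and we give no rate of convergence.

\appendix
\section*{Supplementary material}

Beyond elementary facts, we use three textbook inequalities. In the first two,
the $\zeta_i$ are independent centered real variables.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Bernstein} \citep[Corollary~2.11]{BLM}. If
 $\sum_i\E|\zeta_i|^l\le l!\,vc^{l-2}/2$ for all integers $l\ge2$, then
 $\Pp(|\sum_i\zeta_i|>y)\le2\exp\{-y^2/(2v+2cy)\}$ for $y>0$.
\item \emph{Berry--Esseen} \citep[Section~XVI.5]{Feller}. If $\sum_i\zeta_i$
 has variance $\sigma^2>0$, its Kolmogorov distance from $N(0,\sigma^2)$ is at
 most $C\sigma^{-3}\sum_i\E|\zeta_i|^3$.
\item \emph{Dudley} \citep[Theorem~8.1.6]{Vershynin}. Let $\Lambda$ be a
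 continuous process on a subset of $\R^k$ of diameter at most $\delta$, with
 $\|\Lambda(\theta)-\Lambda(\theta')\|_{\psi_2}\le C|\theta-\theta'|$. For
 $y\ge1$, its oscillation exceeds $C'\delta y$ with probability at most
 $2e^{-y^2}$, where $C'$ depends only on $C$ and $k$.
\end{itemize}

\section{Proofs for the estimation theory}

\begin{proof}[Proof of Lemma~\ref{LEM:Bernstein}]
Sub-Gaussianity gives $\E(Z^l\mid X)\le l!\,(C')^l$. Hence, with a larger $C'$,
$\E|f_\theta-\E f_\theta|^l\le l!\,(C')^l\varrho^d$. By Bernstein's inequality
and $\eps_\varrho\le1$, the centered sum at a fixed $\theta$ exceeds
$Qn\varrho^d\eps_\varrho$ in absolute value with probability at most
$2n^{-cQ}$, for any $Q\ge1$. For large $Q$ this can be summed over a net of
mesh $n^{-C-2}$, which has polynomially many points. Moving $\theta$ to the net
changes the centered sum by at most $n^{-2}\sum_i(Z_i+\E Z)$. By Markov's
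inequality, this is at most $1\le n\varrho^d\eps_\varrho$ except with
probability $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:Rates}]
Let $f$ be a $C^3$ function, vector field or endomorphism field, and let
$f^x(q)$ be its value at $q$ transported to $x$. For $k=1,2$, the substitution
$q=\exp_x(\varrho u)$ gives
\begin{equation}\label{EQ:Bias}
\begin{split}
 \varrho^{-d}\int W_\varrho(x,q)^kf^x(q)\dd\Vol(q)
 &=\int K^\star(u)^k\,\Theta_x(q)^{1-k}f^x(q)\dd u\\
 &=f(x)\int(K^\star)^k+O(\varrho^2),
\end{split}
\end{equation}
since the linear Taylor term is odd in $u$. Taking $k=2$ and $f=p\Sigma$ gives
the expansion of $C_\varrho$. In a local orthonormal frame, the integrand of
the $u$-integral has three bounded derivatives in $x$. So $C_\varrho$ is
bounded in $C^3$, and since it is uniformly positive definite, so is
$C_\varrho^{-1/2}$. Taking $k=1$ and $f=p$ or $f=pV$ gives
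$\E\wh p_\varrho=p+O(\varrho^2)$ and $\E D_{n,\varrho}=O(\varrho^2)$. Also
$\E U_{n,\varrho}=0$.

Now apply Lemma~\ref{LEM:Bernstein} with $\theta=x$, coordinate by coordinate
in a finite atlas with orthonormal frames, to the summands of $\wh p_\varrho$,
$\wh C_\varrho$, $U_{n,\varrho}$ and $\varrho^{-1}D_{n,\varrho}$. They are
bounded by $CZ\,\1\{X\in B(x,\varrho)\}$, and their Lipschitz constants are at
most $CZ\varrho^{-2}\le CnZ$. This proves the first four stochastic bounds. The
density floor is then inactive with probability tending to one, and
\eqref{EQ:Decomposition} gives the fifth.
\end{proof}

\section{Proofs for the local structure}

\begin{proof}[Proof of Lemma~\ref{LEM:Cramer}]
We use Cram\'er's tilting argument. Let $\psi(\theta)=\log\E e^{\theta\Lambda}$
and $\mathrm d\mathbb Q_\theta=e^{\theta\Lambda-\psi(\theta)}\dd\Pp$ for
$0\le\theta\le y$. Under $\mathbb Q_\theta$ the summands remain independent.
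Since $\theta|v_i|\le1$ and $\E e^{\theta\inner{v_i}{\xi_i}}\ge1$, their third
absolute moments are at most $|v_i|^3\E(|\xi_i|^3e^{|\xi_i|})$, and these add
up to $O(\delta)$. Hence $\psi'''=O(\delta)$ on $[0,y]$, and
\[
 \psi(y)=y^2/2+O(\delta y^3),\qquad \psi'(y)=y+O(\delta y^2),\qquad
 \psi''(y)=1+O(\delta y).
\]
The last two are the mean and variance of $\Lambda$ under $\mathbb Q_y$. By
Berry--Esseen, the law of $\Lambda-y$ under $\mathbb Q_y$ is within
$O(\delta y^2)$ of $N(0,1)$ in Kolmogorov distance. The function
$f(t)=e^{-yt}\1\{t>0\}$ has total variation $2$, so
\[
 \Pp(\Lambda>y)=e^{\psi(y)-y^2}\,\E_{\mathbb Q_y}f(\Lambda-y)
 =e^{-y^2/2+O(\delta y^3)}
  \bigl\{e^{y^2/2}\overline\Phi(y)+O(\delta y^2)\bigr\}.
\]
The claim follows because $e^{y^2/2}\overline\Phi(y)\ge c/y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:Admissible}]
For $x=\varphi_j(t)$ and $q=\varphi_j(w)$, with $|t|\le5$ and $|w|<6$, define
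the matrix
\[
 M_j(t,w)=W_h(x,q)\,\PT_{x\to x_j}C_h(x)^{-1/2}\PT_{q\to x}
 \{p(q)\Sigma(q)\}^{1/2}\PT_{x_j\to q}.
\]
We claim that, uniformly,
\begin{equation}\label{EQ:Flat}
 \partial_t^\nu M_j(t,w)=R(K)^{-1/2}\partial^\nu K^\star(t-w)I_d+O(h),
 \qquad|\nu|\le3 .
\end{equation}
With $\exp=\exp_{x_j}$, let
$\ell(y,y')=\PT_{\exp y'\to x_j}\log_{\exp y'}(\exp y)$. This map is smooth
near the origin, with bounds independent of $x_j$ by compactness. Since
$\ell(y,0)=y$ and $\ell(y,y)=0$, its linear part is $y-y'$. Thus
$h^{-1}\ell(ht,hw)-(t-w)$ and its first three $t$-derivatives are $O(h)$. As
$K^\star$ is $C^4$, the same is true of the difference between
$K\{\rho(x,q)/h\}=K^\star\{h^{-1}\ell(ht,hw)\}$ and $K^\star(t-w)$. By
Lemma~\ref{LEM:Rates}, the product of the remaining factors of $M_j$ is a
function of $(ht,hw)$ that is bounded in $C^3$ and equals
$R(K)^{-1/2}I_d+O(h^2)$ at the origin. This proves \eqref{EQ:Flat}, and
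therefore
\begin{equation}\label{EQ:FlatCov}
 \int_{|w|<6}\partial_t^\nu M_j(t,w)\,M_j(s,w)^\top
 \Theta_{x_j}\{\varphi_j(w)\}\dd w=\partial^\nu r(t-s)I_d+O(h).
\end{equation}

Take $G=G_{n,h}$ and condition on the design. The restriction of $G$ to $B_j$
involves only the errors with $X_i\in B(x_j,2h)$, which gives \ref{G:Indep}.
For $X_i=\varphi_j(w_i)\in B(x_j,6h)$, put
$\xi_i=\PT_{X_i\to x_j}\Sigma(X_i)^{-1/2}\eta_i$. These vectors are as in
Lemma~\ref{LEM:Cramer}, and
\begin{equation}\label{EQ:LocalSum}
 G_j(t)=\sum_{i:\,X_i\in B(x_j,6h)}\{nh^dp(X_i)\}^{-1/2}M_j(t,w_i)\,\xi_i .
\end{equation}
The covariance in \ref{G:Cov} is
$(nh^d)^{-1}\sum_ip(X_i)^{-1}\partial_t^\nu M_j(t,w_i)M_j(s,w_i)^\top$. Its
mean over the design is the integral in \eqref{EQ:FlatCov}, and by
\eqref{EQ:Flat} its summands are bounded and Lipschitz in $(s,t)$. Apply
Lemma~\ref{LEM:Bernstein} to these summands, with one parameter set $\B^2$ for
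each $j$, and to the indicators of the balls $B(x_j,6h)$. We obtain a set
$\mathcal X_n$ of designs, of probability $1-O(1/n)$, on which \ref{G:Cov}
holds with error $O(h+\eps_h)=o(a^{-2})$ and every sum \eqref{EQ:LocalSum} has
at most $Cnh^d$ terms.

The coefficients in \eqref{EQ:LocalSum} and their first three derivatives are
$O(\delta)$, where $\delta=(nh^d)^{-1/2}$. On $\mathcal X_n$ their squares thus
have bounded sum, and multiplying moment generating functions gives
\ref{G:Sub}. Finally, $\delta a^3\to0$ by Assumption~\ref{ASS:Bandwidth}, so
Lemma~\ref{LEM:Cramer} applied to $\Lambda/\sigma$ gives \ref{G:Tail}.

Now take $G=\mathcal Z_h$. The covariance of $C_h^{1/2}\mathcal Z_h$ has
continuous mixed derivatives up to order four in each argument. By Kolmogorov's
criterion this Gaussian section has a $C^3$ version, and so does
$\mathcal Z_h$. The covariance of $G_j$ is the integral in \eqref{EQ:FlatCov}
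with $\nu=0$. Differentiating it and using \eqref{EQ:Flat} gives \ref{G:Cov}
and \ref{G:Sub}. Property \ref{G:Indep} holds because fields with disjoint
supports are orthogonal, and \ref{G:Tail} is exact.
\end{proof}

\section{Proofs for the Gumbel calibration}

\begin{proof}[Proof of Lemma~\ref{LEM:Union}]
Fix $j$ and $\nu$. For $\theta=(s,t,v,w)\in\B^2\times(S^{d-1})^2$, let
\[
 \Lambda(\theta)=\inner v{G_j(s)}
 +a^{-1}\inner w{\partial^\nu G_j(t)-\partial^\nu r(t-s)G_j(s)} .
\]
Its supremum over $v$ and $w$ is the left side of \eqref{EQ:Key}. By
\ref{G:Cov}, the first inner product has variance $1+o(a^{-2})$, and its
covariance with the second is $o(a^{-2})$. By \ref{G:Sub}, the second has
bounded variance. Hence $\Var\Lambda(\theta)=1+O(a^{-2})$, and \ref{G:Tail}
gives
\[
 \Pp\{\Lambda(\theta)>y\}\le Ce^{-y^2/2},\qquad a-1\le y\le a+1 .
\]
Integrating \ref{G:Sub} along segments gives
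$\|\Lambda(\theta)-\Lambda(\theta')\|_{\psi_2}\le C|\theta-\theta'|$. Split the
parameter set, which lies in $\R^{4d}$, into $O(a^{8d})$ pieces of diameter at
most $a^{-2}$. By Dudley's inequality, the oscillation of $\Lambda$ on a piece
exceeds $C/a$ with probability at most $2e^{-a^2}$. So for $a\le y\le a+1$,
\[
 \Pp\Bigl\{\sup_\theta\Lambda(\theta)>y\Bigr\}
 \le Ca^{8d}\bigl\{e^{-(y-C/a)^2/2}+e^{-a^2}\bigr\}\le Ca^{8d}e^{-y^2/2}.
\]
Taking $y=a$ proves the second bound. For $y=a+a^{-1/2}$, the right side is at
most $Ca^{8d}h^de^{-\sqrt a}$. Summing over $\nu$ and the $O(h^{-d})$ values of
$j$ proves the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:Shape}]
We have $r\ge0$ and
$1-r(t)=\{2R(K)\}^{-1}\int\{K^\star(t+u)-K^\star(u)\}^2\dd u$. This is positive
for $t\ne0$, because $K^\star$ is not periodic. By radial symmetry,
\begin{equation}\label{EQ:r}
 1-r(t)^2\sim2c_K|t|^2\quad(t\to0),\qquad
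 1-r(t)^2\ge c|t|^2\quad(|t|\le6).
\end{equation}

Let $x=\varphi_j(s)\in J_j$ be any point with $H=|G(x)|>a$; note that $|s|<1$.
By \eqref{EQ:Key}, $H^2\le a^2+3\sqrt a$, and $G_j-r(\cdot-s)G_j(s)$ and its
derivatives up to order two are bounded by $\sqrt a$ on $\B$. Squaring gives
\begin{equation}\label{EQ:Square}
 H^2-|G_j(t)|^2=H^2\{1-r(t-s)^2\}+\Delta(t),\qquad
 \|\Delta\|_{C^2(\B)}\le Ca^{3/2}.
\end{equation}
With \eqref{EQ:r}, this shows that $|G_j(t)|>a$ is possible only in the small
ball $|t-s|\le Ca^{-1/4}$. So the maximum of $|G_j|$ over $\B$ is attained in
the interior, and there is a peak at distance $o(h)$ from $x$.

Suppose now that $x$ is itself a peak. Then $\Delta(s)=0$ and
$\nabla\Delta(s)=0$, so $|\Delta(t)|\le Ca^{3/2}|t-s|^2$. By \eqref{EQ:r} and
\eqref{EQ:Square},
\begin{equation}\label{EQ:Peak}
 H^2-|G_j(t)|^2=\{1+O(a^{-1/2})\}\,a^2\{1-r(t-s)^2\},\qquad t\in\B .
\end{equation}
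Thus $x$ is strictly higher than every other point of its own and the
neighboring cells. Two peaks cannot each be higher than the other, which proves
the first assertion.

It follows that the balls $B(x,h)$ around the peaks are disjoint, and we have
seen that they cover $\{|G|>a\}$. It remains to find the contribution of one
such ball to $S(u)$. Only the points with $|t-s|\le Ca^{-1/4}$ matter. At each
of them, parametrize the unit vectors $v$ with $\inner v{G_j(t)}>0$ by their
component $y\in G_j(t)^\perp\cong\R^{d-1}$. Then
$\inner v{G_j(t)}^2=|G_j(t)|^2(1-|y|^2)$. By \eqref{EQ:r} and \eqref{EQ:Peak},
the condition $\inner v{G_j(t)}>u$ becomes
\[
 \{1+o(1)\}\,a^2\bigl(2c_K|t-s|^2+|y|^2\bigr)<H^2-u^2 .
\]
If $H>u$, this set of $(t,y)$ lies between two ellipsoids of diameter
$O(a^{-3/4})$ whose axes are in the ratio $1+o(1)$. On it the volume element is
$\{1+o(1)\}h^d\dd t\dd y$. The unit ball of $\R^{2d-1}$ has volume
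$\pi^{d-1/2}/\Gamma(d+1/2)$, so the contribution is
\[
 \{1+o(1)\}\,h^d\,\frac{\pi^{d-1/2}}{\Gamma(d+1/2)}\,
 (2c_K)^{-d/2}a^{1-2d}(H^2-u^2)_+^{d-1/2}.
\]
Summing over the peaks gives \eqref{EQ:Volume}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:Mean}]
For a unit vector $v$, the variance of $\inner v{G(x)}$ is $1+o(a^{-2})$. By
\ref{G:Tail} and Mills' ratio,
$\Pp\{\inner v{G(x)}>u\}\sim(2\pi)^{-1/2}a^{-1}e^{-u^2/2}$ uniformly for
$a\le u\le a+1$. Fubini's theorem and \eqref{EQ:Centering} give
\begin{equation}\label{EQ:MeanVolume}
 \E S(u_z)\sim\frac{\Vol(\M)\Vol(S^{d-1})}{\sqrt{2\pi}\,a}\,e^{-\beta^2/2-z}
 \sim\kappa e^{-z},
\end{equation}
uniformly over all $z$ with $a\le u_z\le a+1$.

Fix $z$. Each cell contributes between $0$ and $Ch^d$ to $S(u_z)$, so
\ref{G:Indep} gives $\Var S(u_z)\le Ch^d\,\E S(u_z)$. Hence
$\E\{S(u_z)^2\}\le Ca^{2d-1}\kappa^2$. By Cauchy--Schwarz and
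Lemma~\ref{LEM:Union}, $\E\{S(u_z)\1_{\Ev^c}\}=o(\kappa)$.

For $\tau>0$ and $f\ge0$, define the fractional integral
\[
 \mathcal I_\tau f(z)=\frac1{\Gamma(\tau)}\int_0^\infty t^{\tau-1}f(z+t)\dd t,
 \qquad\mathcal I_0f=f .
\]
It fixes $e^{-z}$ and sends $\1\{z<\zeta\}$ to
$(\zeta-z)_+^\tau/\Gamma(\tau+1)$. The beta integral gives
$\mathcal I_\tau\mathcal I_{\tau'}=\mathcal I_{\tau+\tau'}$. Taking the
expectation of \eqref{EQ:Volume} over $\Ev$, we obtain
\[
 \mathcal I_{d-1/2}\mu_h(z)=\{1+o(1)\}\,\kappa^{-1}\E\{S(u_z)\1_\Ev\}
 \longrightarrow e^{-z}.
\]
Moreover, for small $h$ we have $\mathcal I_{d-1/2}\mu_h(z')\le2e^{-z'}$ for
all $z'\ge z$. This follows from \eqref{EQ:MeanVolume} if $u_{z'}\le a+1$, and
otherwise the left side vanishes by \eqref{EQ:Key}. We may therefore apply
$\mathcal I_{1/2}$ and use dominated convergence, which gives
$\mathcal I_d\mu_h(z)\to e^{-z}$ for every $z$.

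It remains to differentiate $d$ times. For an integer $k\ge1$, the function
$\mathcal I_{k-1}\mu_h$ is nonincreasing and $\mathcal I_k\mu_h$ is its tail
integral. So for $\delta>0$,
\[
 \frac{\mathcal I_k\mu_h(z)-\mathcal I_k\mu_h(z+\delta)}\delta
 \le\mathcal I_{k-1}\mu_h(z)
 \le\frac{\mathcal I_k\mu_h(z-\delta)-\mathcal I_k\mu_h(z)}\delta .
\]
If $\mathcal I_k\mu_h(z)\to e^{-z}$ for all $z$, letting $h\to0$ and then
$\delta\to0$ shows the same for $\mathcal I_{k-1}\mu_h$. Descending from $k=d$
to $k=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Admissible}]
Fix $z$. Let $\chi_j$ indicate that $J_j$ contains a peak of height above
$u_z$. It is a function of the restriction of $G$ to the open set $B_j$, and it
is measurable because $J_j$ is $\sigma$-compact. Put
\[
 N=\sum_j\chi_j,\qquad N_j=\sum_{k\not\sim j}\chi_k,\qquad\lambda=\E N .
\]
A maximizer of $|G|^2$ is a critical point, so $N=0$ if and only if
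$\sup|G|\le u_z$.

By Lemma~\ref{LEM:Union}, $\max_j\E\chi_j\to0$ and $\lambda\le Ca^{8d}$. By
\ref{G:Indep}, $N_j$ is independent of $\chi_j$. Since $N-N_j\le C$, this gives
$\E N^2\le\lambda^2+C\lambda$, and Cauchy--Schwarz gives
$\E(N\1_{\Ev^c})\to0$. On $\Ev$, Lemma~\ref{LEM:Shape} shows that $N$ is the
number of peaks above $u_z$ and that $\chi_j(N-\chi_j-N_j)=0$. In particular,
$\lambda=\mu_h(z)+o(1)\to e^{-z}$.

We finish with a generating-function version of the Poisson approximation
argument of \citet{Chen} and \citet{AGG}. For $0\le\theta\le1$ let
$F(\theta)=\E\theta^N$, so that $F'(\theta)=\sum_j\E(\chi_j\theta^{N-\chi_j})$.
Replace $N-\chi_j$ by $N_j$, use independence, and then replace $N_j$ by $N$.
Since $|\theta^k-\theta^l|\le|k-l|$ for integers $k,l\ge0$,
\begin{align*}
 |F'(\theta)-\lambda F(\theta)|
 &\le\sum_j\E\{\chi_j(N-\chi_j-N_j)\}+\sum_j\E\chi_j\,\E(N-N_j)\\
 &\le C\,\E(N\1_{\Ev^c})+C\lambda\max_j\E\chi_j\longrightarrow0 .
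\end{align*}
Integrating the derivative of $e^{-\lambda\theta}F(\theta)$ over $[0,1]$ gives
$\Pp(N=0)=e^{-\lambda}+o(1)$. Thus $\Pp(\sup|G|\le u_z)\to\exp(-e^{-z})$ for
every $z$. The theorem follows, because $a(u_z-\beta)\to z$ and the limit is
continuous.
\end{proof}

\section{Proofs for covariance estimation}

\begin{proof}[Proof of Proposition~\ref{PROP:Covariance}]
First, $a^2\eps_g\to0$. This is clear when $g^d\ge n^{-1/2}$. Otherwise
$\log n\le2d\log(1/g)$, and it follows from \eqref{EQ:Pilot}.

Let $E_k=\wh V_b^{(-k)}-V$. By Lemma~\ref{LEM:Rates} and \eqref{EQ:Pilot},
$\sup|E_k|^2=o_\Pp(a^{-2})$. Condition on the observations outside fold $k$,
and suppose that $\sup|E_k|\le1$. Within the fold, the pairs $(X_i,\wh\eta_i)$
are then independent and identically distributed, with
\[
 \wh\eta_i=\eta_i-E_k(X_i),\qquad |\wh\eta_i|^2\le2Z_i,\qquad
 \E(\wh\eta_i^{\otimes2}\mid X_i)=\Sigma(X_i)+E_k(X_i)^{\otimes2}.
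\]
By \eqref{EQ:Bias} and Lemma~\ref{LEM:Bernstein}, with conditional probability
$1-O(1/n)$ the fold contributes
\[
 \frac{n_k}n\,p\Sigma+O\bigl(g^2+\sup|E_k|^2+\eps_g\bigr)
\]
to $\wh p_g^\dagger\wh\Sigma$, with constants that do not depend on $E_k$. Sum
over the folds and divide by $\wh p_g^\dagger=p+o_\Pp(a^{-2})$ to obtain
$\wh\Sigma=\Sigma+o_\Pp(a^{-2})$.

Since $\wh s=O_\Pp(1)$, the eigenvalue floor is $o_\Pp(1)$, and
$\wh\Sigma^{\mathrm{fl}}=\wh\Sigma$ everywhere with probability tending to one.
Hence
$(1-\delta_n)\Sigma\preceq\wh\Sigma^{\mathrm{fl}}\preceq(1+\delta_n)\Sigma$ on
$\M$ for some $\delta_n=o_\Pp(a^{-2})$. Transporting and summing these
inequalities gives
\[
 (1-\delta_n)\wh C_h\preceq(\wh p_h^\dagger)^2\,\wh\Omega
 \preceq(1+\delta_n)\wh C_h .
\]
Finally, $\wh C_h=C_h+o_\Pp(a^{-2})$ by Lemma~\ref{LEM:Rates} and
\eqref{EQ:Rates}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Main}]
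By Lemma~\ref{LEM:Rates} and Proposition~\ref{PROP:Covariance}, $\wh p_h\to p$
and $\wh\Omega\to R(K)\Sigma/p$ uniformly in probability. So, with probability
tending to one, neither $\underline p_n$ nor $\underline\omega_n$ is active
anywhere. The inverse square root is Lipschitz on uniformly positive definite
matrices. Thus \eqref{EQ:Decomposition}, \eqref{EQ:Signal} and
$U_{n,h}=O_\Pp(a)$ give
\begin{align*}
 \sqrt{nh^d}\,\wh\Omega^{-1/2}(\wh V_h-V)
 &=(\wh p_h^{\,2}\,\wh\Omega)^{-1/2}\bigl(U_{n,h}+\sqrt{nh^d}\,D_{n,h}\bigr)\\
 &=\{C_h^{-1/2}+o_\Pp(a^{-2})\}\{U_{n,h}+o_\Pp(a^{-1})\}
 =G_{n,h}+o_\Pp(a^{-1}).
\end{align*}
Hence $a(\wh T_n-\beta)=a(\sup|G_{n,h}|-\beta)+o_\Pp(1)$. By
Proposition~\ref{PROP:Admissible} and Theorem~\ref{THM:Admissible}, this
converges in law to the Gumbel distribution. The convergence of distribution
functions is uniform because the limit is continuous.
\end{proof}

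\end{document}
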